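# When Jittering Improves Exact Two-Orbit Designs for Binary Response on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract:** Radloff and Schwabe (2023) constructed efficient exact designs on two orbits for logit and probit regression on the $k$-dimensional ball, and asked whether jittered support points can do better. We answer this question for designs with many runs per parameter, when $k\ge3$ and the optimal generalized design has two non-degenerate orbits. Write the number of runs as $N=j(k+1)+i$ with $0\le i\le k$. As $j\to\infty$, uniformly in $k$ and $i$, the largest possible gain in the log-determinant is
$$\frac{i^2}{2N^2}\Bigl(\max\{0,\,1-2ij/k\}^2+o(1)\Bigr).$$
For fixed $\varepsilon>0$ and large $j$ the gain is exactly zero once $2ij\ge(1+\varepsilon)k$. Hence, as $k\to\infty$, jittering can help for about $\frac12k\log k$ sample sizes, the largest of which is about $\frac12k^2$. For the logit model we also give a non-asymptotic condition for exact optimality.

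**Key words and phrases:** Binary response models, $D$-optimality, exact designs, $k$-dimensional ball, logit and probit model.

## 1. Introduction

For logit and probit regression on the ball, the locally $D$-optimal generalized designs are concentrated on two orbits, that is, on two parallel sections of the sphere (Radloff and Schwabe, 2019a,b). One orbit may shrink to a pole. If neither does, the weights depend on the parameter and usually cannot be matched by $N$ runs.

Radloff and Schwabe (2023) treat this non-degenerate case. Their best exact designs arise from rounding the two weights and then optimizing the orbit positions again. They report high efficiencies numerically for $N=k+1$, and they ask whether points slightly off the orbits could be better. We study the same construction and the same question for larger $N$.

There is a classical counterpart for polynomial regression on an interval, where rounding the optimal generalized design is exactly optimal for large $N$ (Salaevskii, 1966; Gaffke, 1987). On the ball the best positions move with $N$. Moreover, the sensitivity function becomes flat as the slope tends to zero, so it is not clear that any threshold holds uniformly in the parameter. General rounding methods (Pukelsheim and Rieder, 1992) bound the loss but do not decide exact optimality.

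We show that for $k\ge3$ a uniform threshold exists in the non-degenerate case. We determine it asymptotically, together with the gain available below it.

Sections 2 and 3 describe the model and the generalized optimum. Section 4 reduces the exact problem to one dimension. Section 5 contains the main theorem and Section 6 the explicit condition for the logit model. The proofs are in Appendix B.

## 2. General Model Description

Let $k\ge3$ and $p=k+1$. An observation at a point $\boldsymbol x$ of the unit ball $\mathbb B_k$ has the information matrix
$$\lambda(z)\boldsymbol f(\boldsymbol x)\boldsymbol f(\boldsymbol x)^\top,\qquad \boldsymbol f(\boldsymbol x)=(1,x_1,\dots,x_k)^\top,\qquad z=\boldsymbol f(\boldsymbol x)^\top\boldsymbol\beta .$$
We consider non-zero slopes, so after a rotation $z=\beta_0+\beta_1x_1$ with $\beta_1>0$. We call $z$ the *level* of the point.

An *$N$-point design* consists of $N\ge p$ points, not necessarily distinct. Its information matrix $\boldsymbol M$ is the average of their information matrices. It is *$D$-optimal* if it maximizes $\det\boldsymbol M$ among all $N$-point designs at the given $\boldsymbol\beta$. It is a *two-orbit design* if it has at most two levels.

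Throughout, the intensity function $\lambda$ satisfies the following condition.

**(S)** The function $u=1/\lambda$ is positive, even and smooth, with $u''>0$ and $u^{(4)}>0$.

In particular $u(z)/z^2\to\infty$ as $|z|\to\infty$. We write $\tau=u'/u$. Both standard links satisfy (S), because
$$u_{\rm logit}(z)=2+2\cosh z,\qquad u_{\rm probit}(z)=2\int_0^1\frac{e^{z^2(1-t^2)/2}}{1+t^2}\,dt .$$
The second formula is the identity $\Phi(z)(1-\Phi(z))=2T(z,1)$ for the function $T$ of Owen (1956).

## 3. Prior Results

We recall the marginal problem of Radloff and Schwabe in terms of levels. Let $I=[\beta_0-\beta_1,\beta_0+\beta_1]$. Its endpoints are the *poles*. Put $h(z)=1-(z-\beta_0)^2/\beta_1^2$. For a *marginal design* $\xi$, that is, a probability measure on $I$, define
$$A=\int\lambda(z)\begin{pmatrix}1&z\\z&z^2\end{pmatrix}d\xi,\qquad H=\int\lambda h\,d\xi,\qquad L(\xi)=\log\det A+(k-1)\log H .$$
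By Fischer's inequality and the arithmetic-geometric mean inequality, every design with marginal $\xi$ satisfies
$$\log\det\boldsymbol M\le L(\xi)-\log\bigl(\beta_1^2(k-1)^{k-1}\bigr).\tag{3.1}$$
Equality holds for uniform distributions on the orbits.

The sensitivity function of $\xi$ is $\psi=\lambda P$, where
$$P=Q+(k-1)h/H,\qquad Q(z)=(1,z)A^{-1}(1,z)^\top .$$
It satisfies $\int\psi\,d\xi=p$. A level $z$ of weight $v$ has $v\lambda(z)Q(z)\le1$, with equality if $\xi$ has two levels.

Let $\xi'$ be a second marginal design. Let $\mu_1,\mu_2$ be the eigenvalues of $A^{-1}A(\xi')$, and let $\mu_0=H(\xi')/H$. With $\chi(\mu)=\mu-1-\log\mu\ge0$, the definitions give
$$\int\psi\,d\xi'=\mu_1+\mu_2+(k-1)\mu_0,\tag{3.2}$$
$$L(\xi)-L(\xi')=\int\psi\,d(\xi-\xi')+\chi(\mu_1)+\chi(\mu_2)+(k-1)\chi(\mu_0).\tag{3.3}$$

We call $\boldsymbol\beta$ *non-degenerate* if $L$ has a maximizer $\xi^*$ with two levels, neither of which is a pole. This is case (c0) in Theorem 2 of Radloff and Schwabe (2023). The upper and lower weights are $w=w_1$ and $w_2=1-w$. Quantities belonging to $\xi^*$ carry a star.

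The symmetry of the levels in the next lemma is due to these authors. We add the formulas needed later. Square brackets denote divided differences.

**Lemma 1.** *Let $\boldsymbol\beta$ be non-degenerate. Then $\xi^*$ is unique and has levels $\pm r$, with $1/p<w<k/p$ and $r\tau(r)<2/3$. In the coordinate $X=(z+r)/(2r)$,*
$$\frac{(k-1)h}{p\,u(r)H^*}=1-2r\tau(r)X(1-X)-\frac{X^2}{pw}-\frac{(1-X)^2}{p(1-w)},\tag{3.4}$$
$$d:=1-\frac{\psi^*}{p}=B\,e(X)\,X^2(1-X)^2,\qquad B=\frac{16r^4\,u[-r,-r,r,r,r]}{u(r)}.\tag{3.5}$$
*Here $e$ is positive and smooth in $(r,X)$, also at $r=0$, and $e(0)=e(1)=1$. With constants depending only on $\lambda$, the number $r$ is bounded, $B\asymp r^4$, and*
$$d\ge c_0B\min\{X^2,(1-X)^2,1\}.\tag{3.6}$$

*Conversely, let $1/p\le w\le1/2$ and $r>0$ with $2pw(1-w)r\tau(r)<1$. Let $I$ be the interval between the zeros of the right side of (3.4). Then the design with weights $w,1-w$ at $r,-r$ maximizes $L$, and (3.4)–(3.6) hold.*

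## 4. Exact Designs on Two Orbits

In this section $\boldsymbol\beta$ is non-degenerate, except in Lemma 3(a), where it is arbitrary. Let $F(v)$ be the maximum of $L$ over all two-level marginals with weight $v$ on the upper level. An *$N$-point marginal* is one whose weights are multiples of $1/N$.

**Lemma 2.**

*(a) $F$ is strictly increasing on $(0,w]$ and strictly decreasing on $[w,1)$.*

*(b) A maximizer of $L$ among $N$-point marginals has one of two forms. Either it has two levels, with $\lfloor Nw\rfloor$ or $\lceil Nw\rceil$ runs on the upper one. Or it has three levels $a<b<c$, with $\lfloor Nw_2\rfloor$, $1$ and $\lfloor Nw_1\rfloor$ runs.*

Next we ask when (3.1) is attained by $N$ points. For a level $z_l$ with $n_l$ runs put
$$\sigma_l=(k-1)\frac{n_l\lambda(z_l)h(z_l)}{NH}.$$
These numbers add up to $k-1$.

**Lemma 3.**

*(a) Suppose that an $N$-point marginal with finite $L$ has at most two levels other than poles, and that $n_l\ge\sigma_l+4$ for these levels. Then some $N$-point design with this marginal attains equality in (3.1).*

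*(b) If $\lfloor Nw_l\rfloor\ge pw_l+3$ for $l=1,2$, then (a) applies to every best two-level $N$-point marginal. This condition holds whenever $N\ge5p$.*

So for $N\ge5p$ the best two-orbit design is found by comparing $F(\lfloor Nw\rfloor/N)$ with $F(\lceil Nw\rceil/N)$. This is the $N$-point version of the third discretization of Radloff and Schwabe (2023).

## 5. The Gain from Jittering

Define
$$G_N(\boldsymbol\beta)=\max_{N\text{-point designs}}\log\det\boldsymbol M\;-\max_{\text{two-orbit }N\text{-point designs}}\log\det\boldsymbol M .$$
The best two-orbit design has $D$-efficiency $\exp(-G_N(\boldsymbol\beta)/p)$ relative to the best $N$-point design. Let $G(k,N)$ be the supremum of $G_N(\boldsymbol\beta)$ over all non-degenerate $\boldsymbol\beta$. Write
$$N=jp+i,\quad 0\le i\le k,\qquad \kappa=\frac{2ij}{k},\qquad\delta=\frac iN .$$

**Theorem 1.** *Let $\lambda$ satisfy (S) and let $\varepsilon>0$. There is a number $j_0=j_0(\lambda,\varepsilon)$ such that the following holds for all $k\ge3$ and $j\ge j_0$.*

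*(a) If $i=0$ or $\kappa\ge1+\varepsilon$, then for every non-degenerate $\boldsymbol\beta$ all $D$-optimal $N$-point designs are two-orbit designs. They have $\lfloor Nw\rfloor$ or $\lceil Nw\rceil$ points on the upper orbit.*

*(b) If $i\ge1$, then*
$$\left|\frac{G(k,N)}{\delta^2/2}-\max\{0,1-\kappa\}^2\right|\le\varepsilon .$$

The formula comes from a competition between three designs. In the extremal examples $w$ is just above $1/p$ and $B<\delta$. To leading order, the losses relative to $\xi^*$ are as follows.

| Design | Loss |
|---|---|
| $j$ runs at the pole, the rest on one orbit | $\delta^2/2$ |
| $j+1$ runs on a small orbit, the rest on one orbit | $B/(4j^2)$ |
| $j$ runs at the pole, the rest on two nearby orbits | $B\delta-B^2/2$ |

For $\kappa<1$ the advantage of the third design is largest at $B\approx\kappa\delta$, where the first two tie.

Call a sample size $N\ge p$ *exceptional* if $G(k,N)>0$.

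**Corollary 1.** *Let $\lambda$ satisfy (S).*

*(a) For each $k\ge3$ only finitely many sample sizes are exceptional. As $k\to\infty$, their number is $(\frac12+o(1))\,k\log k$ and the largest is $(\frac12+o(1))\,k^2$.*

*(b) As $j\to\infty$,*
$$\sup_{k\ge3,\ 0\le i\le k}G(k,jp+i)=\frac{1+o(1)}{128\,j^4}.$$

None of these leading constants depends on the link.

## 6. An Explicit Condition for the Logit Model

The number $j_0$ comes from a compactness argument. For the logit link a second-order argument gives an explicit condition, which does not require $j$ to be large.

**Theorem 2.** *In the logit model let $k\ge3$, let $\boldsymbol\beta$ be non-degenerate, and suppose that*
$$\lfloor Nw_l\rfloor\ge3+\max\{N/p,\ pw_l\}\qquad(l=1,2).$$
*Then all $D$-optimal $N$-point designs are two-orbit designs, with $\lfloor Nw\rfloor$ or $\lceil Nw\rceil$ points on the upper orbit.*

For example, $\beta_0=0$ is non-degenerate with $w=1/2$ for every slope (Radloff and Schwabe, 2023, Lemmas 1 and 2). Theorem 2 then applies to every $N\ge\max\{k+8,14\}$.

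## 7. Conclusion

For $k\ge3$ and non-degenerate parameters, rounding the weights and optimizing the two positions again is exactly optimal for all but finitely many $N$, uniformly in the parameter. With many runs per parameter, the exceptions are governed by the product of the quotient and the remainder of $N$ on division by $k+1$. Even then the gain from jittering is very small.

We have not made $j_0$ explicit. For small $j$ only Theorem 2 applies, and it does not reach $N=k+1$. The disc $k=2$ and parameters whose generalized optimum contains a pole are not covered by the theorems.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\Lambda(\xi)$ | the loss $L(\xi^*)-L(\xi)$ |
| $\Lambda_2$ | the smallest loss of a two-level $N$-point marginal |
| $n_a,\ w_a,\ X_a$ | number of runs, weight $n_a/N$ and $X$-coordinate of a level $a$ |
| $m_a$ | $w_a\psi(a)$; these add up to $p$, and $m_a\le1$ at a pole |
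| $f\sim g$ | $f=(1+o(1))g$ |
| $f\asymp g$ | $f/g$ lies between positive constants depending only on $\lambda$ |

## Appendix B. Proofs

### Proof of Lemma 1

By the equivalence theorem, $pu-P^*\ge0$ on $I$, with double zeros at the two levels $a<c$. So the quadratic $P^*/p$ is the cubic Hermite interpolant of $u$. Its cubic coefficient must vanish:
$$0=u[a,a,c,c]=(c-a)^{-3}\int_a^c(z-a)(c-z)\,u'''(z)\,dz .$$
As $u'''$ is odd and strictly increasing, $c=-a=:r$. Hence
$$P^*=p\,u(r)\bigl(1-2r\tau(r)X(1-X)\bigr),\qquad Q^*=u(r)\Bigl(\frac{X^2}{w}+\frac{(1-X)^2}{1-w}\Bigr),$$
which gives (3.4). The interpolation remainder is $(z^2-r^2)^2u[-r,-r,r,r,z]$, which gives (3.5). By (3.3), any other maximizer is supported on $\pm r$ and has the same $A$. So it equals $\xi^*$.

Since $h(\pm r)>0$, we have $pw_l>1$. Strict concavity of $h$ gives
$$r\tau(r)<\frac1{2pw(1-w)}\le\frac p{2k}\le\frac23 .$$
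This bounds $r$, because $(zu'-u)'=zu''\ge zu''(0)$ for $z>0$, so that $z\tau(z)>1$ for large $z$. It follows that $B\asymp r^4$. For bounded $z$ the factor $e$ is bounded below, and $d\to1$ as $|z|\to\infty$, uniformly in $r$. This proves (3.6).

For the converse, define $P^*$ and $Q^*$ by the formulas above. Then $P^*-Q^*$ is strictly concave and non-negative at $\pm r$. It is a multiple of $h$, and its integral against $\lambda\,d\xi^*$ is $p-2=k-1$. So $\lambda P^*$ is the sensitivity function of $\xi^*$. It is at most $p$ by the remainder formula. ∎

### Stationary designs

Call a finitely supported marginal with finite $L$ *stationary* if $\psi'=0$ at its interior levels, $\psi'\ge0$ at the upper pole if that is a level, and $\psi'\le0$ at the lower pole if that is a level. Positions which are optimal for given weights are stationary. The following zero count is in the tradition of Ford, Torsney and Wu (1992) and Yang and Stufken (2009).

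**Lemma 4.** *A stationary design has at most three levels. If it has three levels $a<b<c$, then $\psi''(b)>0$ and $\psi(b)<\min\{\psi(a),\psi(c)\}$. If in addition none of them is a pole, then $a<0<c$ and $\psi''(a),\psi''(c)<0$.*

*Proof.* We have $\psi'=-W/u^2$ with $W=u'P-uP'$. We first show that $W$ has at most three real zeros, counted with multiplicity. This is clear for constant $P$. Otherwise put $Y=P'-P''u'/u''$. For $z\ne0$,
$$\Bigl(\frac W{u'}\Bigr)'=\frac{uu''}{u'^2}\,Y,\qquad Y'=P''\,\frac{u'u'''}{u''^2}.$$
Since $u'u'''>0$ for $z\ne0$, the function $Y$ is strictly monotone or a non-zero constant.

If $P'(0)\ne0$, then $W(0)\ne0$ and $Y$ has at most one zero, which is simple. By Rolle's theorem, $W$ has at most two zeros on one open half-line and at most one on the other.

If $P'(0)=0$, then $W(0)=0$ and $Y$ vanishes only at $0$. So each open half-line contains at most one zero of $W$, and it is simple. If $0$ is a multiple zero, then $W/u'\to0$ at $0$, and there are no other zeros. In that case $W'(0)=0$ forces $P(0)\ne0$, so $W'''(0)=u^{(4)}(0)P(0)\ne0$.

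This proves the count. It also shows that neither $[0,\infty)$ nor $(-\infty,0]$ contains three distinct zeros.

Now $\psi>0$ on $I$ and $\psi\to0$ at $\pm\infty$. Every interior level is a critical point of $\psi$. A level at a pole yields a critical point at or beyond that pole, at which $\psi>0$. So there are at most three levels. If there are three, the zeros of $W$ are simple and $\psi'$ has the sign pattern $+,-,+,-$. The assertions follow. ∎

### Proof of Lemma 2

(a) The function $F$ is continuous and tends to $-\infty$ at $0$ and $1$. It therefore suffices to show that $w$ is its only local maximum.

At a local maximum the optimal levels $a<c$ are stationary and $\psi(a)=\psi(c)=p$. Write $pu-P=(z-a)(z-c)K(z)$. The function $K$ is strictly convex, because $K''=2p\,u[a,c,z,z,z]>0$. Stationarity gives $K(a)\le0$ and $K(c)\le0$, with equality at a level that is not a pole. Hence $K\le0$ on $[a,c]$ and $K>0$ on the rest of $I$. Thus $\psi\le p$ on $I$, and the design is $\xi^*$.

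(b) The two-level case follows from (a). Otherwise Lemma 4 leaves three levels $a<b<c$. Two runs at $b$ could be moved to $b\pm t$, which would increase $L$ by $t^2\psi''(b)/N+O(t^4)$. So $n_b=1$.

Suppose that $w_c\ge w$. Consider the compact class of marginals with at most three levels and arbitrary real weights, whose highest level has weight at least $w_c$. A maximizer in this class cannot have three levels. Indeed it would be stationary, and by Lemma 4 a shift of weight from the middle to the lowest level would increase $L$. By (a), the maximum over the class is $F(w_c)$. So our design has $L<F(w_c)$, although $F(w_c)$ is attained by an $N$-point marginal.

This contradiction shows $n_c<Nw_1$, and likewise $n_a<Nw_2$. Since $n_a+n_c=N-1$, both are the integer parts. ∎

### Proof of Lemma 3

(a) It suffices to find, for $l=1,2$, a system of $n_l$ vectors in $\mathbb R^{k-1}$ with equal lengths, sum zero and $\sum\boldsymbol y\boldsymbol y^\top=D_l$, where $\operatorname{tr}D_l=\sigma_l$ and $D_1+D_2$ is the identity. If there is only one interior level, put $\sigma_1=0$ and omit the first system. Scale the vectors to length $\sqrt{h(z_l)}$ and use them as the last $k-1$ coordinates. Then $\boldsymbol M$ is block diagonal, and its lower block is $H/(k-1)$ times the identity.

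We use trigonometric coordinates, as Mimura (1990) did for spherical 2-designs. Let $t$ run through the $n$ multiples of $2\pi/n$. The functions $\sqrt{2/n}\cos ft$ and $\sqrt{2/n}\sin ft$ with integers $1\le f<n/2$ are orthonormal and sum to zero. So $n$ vectors of equal length with sum zero can produce the following non-negative diagonal matrices, padded with zeros.

1. $\operatorname{diag}(a_1,a_1,\dots,a_m,a_m)$ for $m<n/2$. Use one frequency for each pair.
2. $\operatorname{diag}(a_0,a_1,a_1,\dots,a_m,a_m)$ for even $n$ and $m<n/2$. Add a coordinate of alternating sign.
3. The same matrix for odd $n\ge7$, provided $1\le m\le(n-5)/2$ and $0<a_0\le2a_1$.

For the third type choose $\omega$ with $\sin2\omega=a_0/(2a_1)$. As the first three coordinates take
$$\sqrt{\tfrac{2a_0}n}\sin2t,\qquad\sqrt{\tfrac{2a_1}n}\bigl(\cos\omega\cos t+\sin\omega\cos3t,\ \ \cos\omega\sin t-\sin\omega\sin3t\bigr).$$
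Their squares add up to $(a_0+2a_1)/n$. This spherical curve appears in Ehler and Gröchenig (2023). The other pairs use the frequencies $4,\dots,m+2$.

Now let $\sigma_2\ge\sigma_1$.

- If $k-1$ is even, let $D_2$ consist of pairs with values $1,\dots,1,a,0,\dots,0$, where $0\le a\le1$. Then $D_l$ has $\lceil\sigma_l/2\rceil<n_l/2$ non-zero pairs, so both matrices are of type 1.
- If $k-1$ is odd and $\sigma_2\ge2$, give $D_2$ the entry $a_0=1$ and fill its pairs in the same way. It has $\lceil(\sigma_2-1)/2\rceil$ non-zero pairs and $a_1\ge1/2$. As $n_2\ge\sigma_2+4$, it is of type 2 or 3. The matrix $D_1$ is of type 1.
- In the remaining case $k-1=3$ and $1<\sigma_1\le\sigma_2<2$, so $n_l\ge6$. Let $D_l$ be $\sigma_l/3$ times the identity, which is of type 2 or 3.

(b) For $\xi^*$ we have $\sigma_l^*=pw_l-1$. This settles the case that $Nw$ is an integer. Otherwise we may assume by symmetry that the upper weight is $v=\lceil Nw\rceil/N>w$. Let the levels be $a<c$.

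Since $F$ decreases at $v$, we have $\psi(c)\le\psi(a)$ and hence $\psi(c)\le p$. Thus
$$\sigma_1=v\psi(c)-1\le pv-1\le pw_1\le n_1-4 .$$

For the lower level put $g_l=\lambda(z_l)h(z_l)$. A two-level design has
$$L=\log\bigl(v(1-v)\bigr)+(k-1)\log\bigl(vg_1+(1-v)g_2\bigr)+C(a,c),$$
where $C$ does not depend on $v$. The positions $(a,c)$ are at least as good as $(-r,r)$ at weight $v$, and the reverse holds at weight $w$. Adding these two inequalities gives $(v-w)(g_1g_2^*-g_2g_1^*)\ge0$. Therefore $\sigma_2\le\sigma_2^*=pw_2-1\le n_2-4$.

Finally, $N\ge5p$ implies $Nw_l-1\ge pw_l+3$, because $w_l>1/p$. ∎

### Proof of Theorem 1: upper bound

Let $j\ge5$. By (3.1) and Lemma 3, $G_N(\boldsymbol\beta)\le\Lambda_2-\Lambda(\xi)$, where $\xi$ maximizes $L$ among $N$-point marginals. If no maximizer has three levels, the conclusion of (a) holds by Lemmas 2 and 3. Part (a) and the upper bound in (b) therefore follow from the next claim.

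*Claim. Consider a sequence of triples $(k,N,\boldsymbol\beta)$ with $\boldsymbol\beta$ non-degenerate and $j\to\infty$, each having a three-level maximizer $\xi$. Then along a subsequence $i\ge1$, $\kappa\to\kappa_0\le1$, and*
$$\Lambda_2-\Lambda(\xi)\le\tfrac12\delta^2\bigl((1-\kappa_0)^2+o(1)\bigr).$$

We pass to subsequences freely and assume that $r$ converges. Note that $Nw(1-w)\ge3j/4\to\infty$.

**Step 1: rounding up.** We show that
$$\Lambda(\xi)\le\Lambda_2\le(1+o(1))\,\frac{pB}{4N^2w(1-w)(1-r\tau(r))^2}.\tag{B.1}$$
The bound is symmetric in $w$ and $1-w$, so assume $w\le1/2$ in this step. For small $t\ge0$ take levels $z_1,z_2$ with
$$X_1=w+(1-w)e^{-t},\qquad X_2=w-we^{t}.$$
They lie in $I$ by (3.4), for $t$ below an absolute constant. Give them weights $v$ and $1-v$, where
$$\log\frac v{1-v}-\log\frac w{1-w}=2t+\log\frac{u(z_1)}{u(z_2)} .$$
Call this design $\xi'$. Under the normalized measure $\lambda\,d\xi'$, the variable $X$ has mean $w$ and variance $w(1-w)$, as it does for $\xi^*$. So $(A,H)$ is a multiple of $(A^*,H^*)$, and (3.2) gives $\Lambda(\xi')=-p\log(1-\int d\,d\xi')$.

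The right side of the equation for $v$ vanishes at $t=0$. Its derivative there is $2(1-r\tau(r))\ge2/3$, and its second derivative is uniformly bounded near $0$. Hence $v=\lceil Nw\rceil/N$ is reached at
$$t\sim\frac{v-w}{2w(1-w)(1-r\tau(r))}\to0 .$$
By (3.5), $\int d\,d\xi'\sim Bw(1-w)t^2$. Since $v-w\le1/N$, this proves (B.1).

**Step 2: locating the levels.** By (3.3) and (B.1),
$$\Lambda(\xi)=O(B/j^2),\qquad N\int d\,d\xi=O(B/j).$$
So the eigenvalues of $A^{*-1}A$ tend to $1$. By (3.6), each of $X_a,X_b,X_c$ tends to $0$ or $1$ along a subsequence.

They cannot all tend to $0$. Indeed $\int\lambda X^2d\xi\sim\lambda(r)w$, so (3.6) would make $N\int d\,d\xi$ at least of order $BNw$. In the same way they cannot all tend to $1$. After reflecting $z$ if necessary,
$$X_a\to0,\qquad X_b\to0,\qquad X_c\to1 .$$

**Step 3: the upper level is a pole.** By (3.5), the rescaled sensitivity function has the form
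$$\Psi(X):=\frac1B\Bigl(\frac{\psi}{\psi(b)}-1\Bigr)=-e(X)X^2(1-X)^2+q(X)D(X),$$
where $q=u(r)/u$ and $D$ is a polynomial of degree at most two. The functions $e$ and $q$ converge locally uniformly with all derivatives. We have $q(0)=q(1)=1$ and $\Psi(X_b)=\Psi'(X_b)=0$.

Suppose that $c$ is not a pole, so that also $\Psi'(X_c)=0$. These three linear equations for $D$ converge to
$$(qD)(0)=(qD)'(0)=(qD)'(1)=0 .$$
The limiting system is non-singular, because $(qX^2)'(1)=2-2r\tau(r)\ge2/3$. Hence $D\to0$ and $\Psi''(X_b)\to-2$, contrary to Lemma 4.

So $c$ is a pole. Then $a$ is not, since otherwise $m_b<m_a\le1$ and $p=m_a+m_b+m_c<3$. Thus $\Psi'(X_a)=0$, and $\Psi''$ has a zero between $X_a$ and $X_b$. The limiting system is now
$$(qD)(0)=(qD)'(0)=0,\qquad(qD)''(0)=2 .$$
It is non-singular, with solution $D=X^2$. Consequently
$$\Psi(X_a)\to0,\qquad\Psi(X_c)\to1,\qquad\max_{[X_a,X_b]}|\Psi''|\to0.\tag{B.2}$$

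**Step 4: the role of the remainder.** Define $\theta$ and $V$ by $\psi(c)=p(1+\theta)$ and $m_c=1-V$. Since $c$ is a pole, the matrix determinant lemma gives
$$V=\frac{w_aw_b\lambda(a)\lambda(b)(b-a)^2}{\det A}\sim\frac{(X_b-X_a)^2}{n_c}.\tag{B.3}$$
Here we used that $n_b=1$ and $n_a,n_c\to\infty$, so the pair $(a,c)$ dominates the Cauchy–Binet expansion of $\det A$.

By (B.2), $\psi(c)$ is the largest of the three values of $\psi$. So $\theta>0$ and $w_c<1/p$. Together with $n_c=\lfloor Nw\rfloor$ and $w>1/p$, this yields
$$n_c=j,\qquad i\ge1,\qquad w\sim1/p .$$
As $pw_c=1-\delta$, we have $(1-\delta)(1+\theta)=1-V$, that is,
$$V+\theta=\delta(1+\theta).\tag{B.4}$$
From $\int\psi\,d\xi=p$ and (B.2),
$$\theta\sim\frac{(1-w_c)B}{1+w_cB}\asymp B .$$

**Step 5: the threshold.** We have $\lambda(c)Q(c)=p(1+\theta)$ and $\lambda(c)Q^*(c)\le p$. So $A^{*-1}A$ has an eigenvalue at most $1/(1+\theta)$. By (3.3),
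$$\Lambda(\xi)\ge p\int d\,d\xi+\chi\Bigl(\frac1{1+\theta}\Bigr).$$
The last term is of order $B^2$, whereas $\Lambda(\xi)=o(B)$. Hence $B\to0$, $r\to0$ and $\theta\sim kB/p$.

Since $n_aX_a^2+X_b^2\ge\frac{n_a}{n_a+1}(X_b-X_a)^2$, formulas (3.5) and (B.3) give $p\int d\,d\xi\ge(1-o(1))BV$. With (B.4) we obtain
$$\Lambda(\xi)\ge(1-o(1))\bigl(BV+\tfrac12\theta^2\bigr)\ge(1-o(1))\frac{kB\delta}{2p}.\tag{B.5}$$
On the other hand, (B.1) now reads $\Lambda_2\le(1+o(1))\,pB/(4kj^2)$. As $\delta\sim i/(jp)$, comparison gives
$$2ij\le(1+o(1))\,p^3/k^2 .$$
Because $i\ge1$ and $j\to\infty$, this forces $k\to\infty$ and $\kappa\le1+o(1)$.

We may now assume $\kappa\to\kappa_0\le1$. By (B.4) we may also assume $B/\delta\to s\in[0,1]$, and then $V/\delta\to1-s$. Note that $1/(4j^2)\sim\delta/(2\kappa)$. If $s<\kappa_0$, then (B.1) and the first inequality in (B.5) give
$$\Lambda_2-\Lambda(\xi)\le\tfrac12\delta^2\bigl(s/\kappa_0-2s+s^2+o(1)\bigr).$$
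The function $s/\kappa_0-2s+s^2$ is convex. It equals $0$ at $s=0$ and $(1-\kappa_0)^2$ at $s=\kappa_0$. This proves the claim when $s<\kappa_0$.

**Step 6: rounding down.** Let $s\ge\kappa_0$. Form a two-level marginal $\xi'$ by moving the $n_a+1$ runs at $a$ and $b$ to their mean. By Taylor's formula and (B.3), every smooth function $g$ of $X$ satisfies
$$\int g\,d(\xi-\xi')=\bigl(\tfrac12+o(1)\bigr)\,g''(\tilde X)\,\frac Vp\qquad\text{for some }\tilde X\in[X_a,X_b].$$
With (B.2) this gives $\int\psi\,d(\xi-\xi')=o(BV)$.

In the basis $(X,1-X)$ we have $A^*=\lambda(r)\operatorname{diag}(w,1-w)$. The first diagonal entry of $A-A(\xi')$ is $(1+o(1))\lambda(r)V/p$, and the other entries are $O(V/p)$. Recall that $w\sim1/p\to0$ and that the eigenvalues of $A^{*-1}A$ tend to $1$. Therefore
$$\mu_1=1-V+o(V),\qquad\mu_2=1+o(V).$$
By (3.2), $\mu_0=1+O(V/k)$. Now (3.3) yields
$$\Lambda_2-\Lambda(\xi)\le L(\xi)-L(\xi')=\tfrac12V^2+o(\delta^2)\le\tfrac12\delta^2\bigl((1-\kappa_0)^2+o(1)\bigr).$$
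This completes the proof of the claim. ∎

### Proof of Theorem 1: lower bound

Since $G\ge0$, it suffices to consider sequences with $j\to\infty$, $i\ge1$ and $\kappa\to\kappa_0<1$. Then $k\to\infty$, $i/k\to0$ and $\delta\to0$.

Fix $s\in(\kappa_0,1)$. In the converse part of Lemma 1 take $w=1/p$, and choose $r\to0$ such that $B=s\delta$. By (3.4), the upper pole is at $X=1$, and the lower pole tends to $X=-1$.

**Two levels.** We show that eventually $\Lambda_2\ge\delta^2/2$. Let $c$ be the upper level of a two-level $N$-point marginal $\xi$.

If $n_c\le j$, then $\lambda(c)Q(c)=1/w_c\ge p/(1-\delta)$. So $A^{*-1}A$ has an eigenvalue at most $1-\delta$, and $\Lambda(\xi)\ge\chi(1-\delta)\ge\delta^2/2$.

Now let $n_c\ge j+1$, and suppose that $\Lambda(\xi)\le\delta^2/2$ along a subsequence. By (3.3), the eigenvalues of $A^{*-1}A$ are $1+O(\delta)$, and
$$N\int d\,d\xi\le\frac{N\delta^2}{2p}=\frac{iB}{2sp}=o(B).$$
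As in Step 2, it follows that $X_c\to1$. Since $0<c\le r$, we have $\lambda(c)\ge\lambda(r)$. The eigenvalue bound then gives
$$n_cX_c^2\le\frac Np\bigl(1+O(\delta)\bigr)=j+O(i/p)=j+o(1).$$
Hence $1-X_c\ge(1-o(1))(n_c-j)/(2n_c)$, and
$$\Lambda(\xi)\ge pw_c\,d(c)\ge(1-o(1))\frac{pB}{N}\,\frac{(n_c-j)^2}{4n_c}\ge(1-o(1))\frac B{4j^2}\sim\frac s\kappa\cdot\frac{\delta^2}2 .$$
This is a contradiction, because $s>\kappa_0$.

**Three levels.** Put $j$ runs at the upper pole, and split the other runs into two groups whose sizes differ by at most one. Let $V=(1-s)\delta$. Choose the levels of the two groups so that, summed over their runs,
$$\sum X=0,\qquad\sum X^2=NV/p .$$
As $NV/p\le i/p\to0$, both levels tend to $X=0$ and lie in $I$. Both groups have at least $k+3$ runs. So by Lemma 3(a), an $N$-point design attains (3.1) for this marginal $\xi$.

By (3.5), $p\int d\,d\xi\sim BV$. Expand $A$ at $X=0$ in the basis $(X,1-X)$. The linear terms cancel. The first diagonal entry of $A-A^*$ is $\lambda(r)(V-\delta+o(\delta))/p$, and the other entries are $O(\delta/p)$. Relative to $\xi^*$ we thus have
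$$\mu_1=1-s\delta+o(\delta),\qquad\mu_2=1+o(\delta),\qquad\mu_0=1+O(\delta/k),$$
the last by (3.2). So (3.3) gives $\Lambda(\xi)=\bigl(s(1-s)+s^2/2+o(1)\bigr)\delta^2$. Consequently
$$G_N(\boldsymbol\beta)\ge\Lambda_2-\Lambda(\xi)\ge\tfrac12\delta^2\bigl((1-s)^2-o(1)\bigr).$$

Increasing $w$ slightly in Lemma 1, with $r$ fixed, shows that this $\boldsymbol\beta$ is a limit of non-degenerate parameters. The function $G_N$ is continuous, since both of its maxima are taken over fixed compact sets of designs. So the same bound holds for $G(k,N)$. Finally let $s\downarrow\kappa_0$. ∎

### Proof of Corollary 1

(a) Let $j\ge j_0$. By Theorem 1, $N$ is exceptional if $0<\kappa<1-\sqrt\varepsilon$, and it is not if $\kappa=0$ or $\kappa\ge1+\varepsilon$. Only $O(k)$ sample sizes have $j<j_0$. The number of pairs with $i\ge1$, $j\ge j_0$ and $ij\le x$ is $x\log x+O(x)$, and the largest $j$ occurs for $i=1$. Take $x=(1-\sqrt\varepsilon)k/2$ and $x=(1+\varepsilon)k/2$, and let $\varepsilon\to0$.

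(b) We have $\delta\le\kappa/(2j^2)$, and the maximum of $\kappa^2(1-\kappa)^2/8$ on $[0,1]$ is $1/128$. So Theorem 1 gives the upper bound. The choice $i=1$, $k=4j$ attains it asymptotically. ∎

### Proof of Theorem 2

By Lemmas 2 and 3 it suffices to exclude a three-level maximizer. Suppose there is one, and let $n=\min\{n_a,n_c\}$. Then $n\ge N/p+3$. The hypothesis implies $N>p$, so $n\ge5$. Below, $l$ ranges over $\{a,c\}$.

**Step 1: an exchange bound.** We use the exchange argument of Fedorov (1972). Write $\psi/N=x+y$, where $x=\lambda Q/N$ and $y\ge0$. Move one run from level $l$ to a level at which $\psi/N=x'+y'\ge p/N$. If $x+y<1$ at $l$, the determinant lemma and Bernoulli's inequality show that $e^L$ is multiplied by at least
$$(1+x')(1-x)(1+y'-y)\ge(1+x'+y')(1-x-y).$$
This factor is at most $1$. So in all cases $\psi(l)/N\ge1/(N/p+1)$, and
$$m_l\ge\frac n{n-2}>1.\tag{B.6}$$
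In particular no level is a pole.

**Step 2: coordinates.** At each level $P'=\tau P$. As $a<0<c$, we have $P'(a)<0<P'(c)$. Since $P>0$ on $I$, it is a positive multiple of $1+t^2$, where $t=(z-z_0)/\rho$ for some $z_0$ and $\rho>0$. Moreover $t_a<0<t_c$. Put
$$g=1+t^2,\quad R=4/\rho^2,\quad\Gamma=R-g_b^2,\quad\alpha_l=|t_l-t_b|,\quad y_l=t_lt_b,\quad s=\frac{n-2}{n+2}.$$

The leading coefficient of $P$ is at most that of $Q$. The latter can only increase if level $b$ is omitted from $A$. This gives
$$(t_c-t_a)^2\le g_a/m_a+g_c/m_c .$$
With (B.6) and $t_a^2+t_c^2\ge2|t_at_c|$, it follows that $|t_at_c|\le s$.

Write $t=\tan(\varphi/2)$. For the logit link $\tau=\tanh(z/2)$ and $u''/u=(1+\tau^2)/2$. At a critical point of $\psi$ we have $\tau=2t/(\rho g)$, and hence
$$\frac1\psi\frac{d^2\psi}{d\varphi^2}=\Bigl(\frac{\rho g}2\Bigr)^2\Bigl(\frac{P''}P-\frac{u''}u\Bigr)=\frac{R-g^2}{2R}.$$
By Lemma 4, $g_b^2<R<g_l^2$. Thus $\Gamma>0$ and $|y_l|\le s$.

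**Step 3: the second-order condition.** Define
$$\eta=\frac{\alpha_a\alpha_c}{(\alpha_a+\alpha_c)g_b},\qquad\gamma_l=\frac{\eta(1+y_l)}{\alpha_l}>0 .$$
In terms of $\vartheta_l=|\varphi_l-\varphi_b|/2$, this means
$$(\gamma_a,\gamma_c,\eta)=\frac{(\cos\vartheta_a\sin\vartheta_c,\ \sin\vartheta_a\cos\vartheta_c,\ \sin\vartheta_a\sin\vartheta_c)}{\sin(\vartheta_a+\vartheta_c)} .$$
The addition theorems give $\gamma_a+\gamma_c=1$ and
$$f'(\varphi_b)-\gamma_af'(\varphi_a)-\gamma_cf'(\varphi_c)=\eta\bigl(f(\varphi_c)-f(\varphi_a)\bigr)$$
for every $f$ in the span of $1,\cos\varphi,\sin\varphi$. This span consists of the quadratics in $z$ divided by $P$.

Move $\varphi_a,\varphi_b,\varphi_c$ with the velocities $-\gamma_a/m_a$, $1/m_b$ and $-\gamma_c/m_c$. Since $\psi'=0$ at the levels, the derivative of $\int\lambda T\,d\xi$ is $\eta\,(T(c)/P(c)-T(a)/P(a))$ for every quadratic $T$. With $q_l=Q(l)/P(l)\le1/m_l$ we get
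$$\operatorname{tr}\bigl((A^{-1}\dot A)^2\bigr)+(k-1)\Bigl(\frac{\dot H}H\Bigr)^2\le\eta^2\Bigl(q_a^2+q_c^2+\frac{(q_a-q_c)^2}{k-1}\Bigr)\le2\eta^2\max_l m_l^{-2}.$$
The second derivative of $L$ is at most zero, so
$$\frac\Gamma{2Rm_b}\le\sum_l\frac{(g_l^2-R)\gamma_l^2}{2Rm_l}+2\eta^2\max_lm_l^{-2}.$$
By Lemma 4, $m_b\le m_l/n$. Together with (B.6) this yields
$$\Gamma\le\frac1n\sum_l(g_l^2-R)\gamma_l^2+\frac{4(n-2)}{n^2}R\eta^2.\tag{B.7}$$

**Step 4: the contradiction.** Let $\Delta$ be the distance between the levels $l$ and $b$. The subtraction formula for $\tanh$ gives
$$\Delta\coth\frac\Delta2-2=\frac{2(g_lg_b-R)}{R(1-y_l)}.$$
The left side lies between $0$ and $\Delta^2/6$, and $\Delta^2=4\alpha_l^2/R$. Therefore
$$0\le g_lg_b-R\le\tfrac13\alpha_l^2(1-y_l).\tag{B.8}$$
We draw three consequences.

First, $\min_lg_l\le1+s$, so $R/g_b^2\le1+s$.

Second, average the upper bounds in (B.8) for $l=a,c$ with weights proportional to $\alpha_c,\alpha_a$. The average of $g_l$ is $g_b+\alpha_a\alpha_c$. Using also $y_ay_c\le0$, we obtain
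$$\Gamma\ge\tfrac13\alpha_a\alpha_c(2g_b+y_a+y_c)\ge\tfrac13\alpha_a\alpha_c(2-s).$$
Hence
$$\eta^2\le g_b^2\eta^2\le\frac{\alpha_a\alpha_c}4\le\frac{3\Gamma}{4(2-s)}.$$

Third, $\alpha_l^2\le g_lg_b$ and (B.8) give $g_lg_b\le3R/(2+y_l)$. From the identity
$$(g_l^2-R)g_b^2=(g_lg_b-R)(g_lg_b+R)+R\Gamma$$
we then get
$$(g_l^2-R)\gamma_l^2\le\frac R{g_b^2}\Bigl(\gamma_l^2\Gamma+\eta^2\,\frac{(1-y_l^2)(1+y_l)(5+y_l)}{3(2+y_l)}\Bigr)\le(1+s)(\gamma_l^2\Gamma+\eta^2).$$
For the last step, the numerator is at most $5+6y+y^2\le6+3y$ when $-1\le y\le0$. It is at most $5+6y-4y^2\le6+3y$ when $y\ge0$.

Insert these bounds in (B.7), use $\gamma_a^2+\gamma_c^2\le1$, and divide by $\Gamma$. For $n\ge5$ the result is
$$1\le\frac2{n+2}+\frac{9n-12}{n(n+6)}\le\frac27+\frac35<1 ,$$
a contradiction. ∎

## References

Ehler, M. and Gröchenig, K. (2023). $t$-design curves and mobile sampling on the sphere. arXiv:2306.13152.

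Fedorov, V. V. (1972). *Theory of Optimal Experiments.* Academic Press.

Ford, I., Torsney, B. and Wu, C. F. J. (1992). The use of a canonical form in the construction of locally optimal designs for non-linear problems. *J. Roy. Statist. Soc. B* 54, 569–583.

Gaffke, N. (1987). On $D$-optimality of exact linear regression designs with minimum support. *J. Statist. Plann. Inference* 15, 189–204.

Mimura, Y. (1990). A construction of spherical 2-designs. *Graphs Combin.* 6, 369–372.

Owen, D. B. (1956). Tables for computing bivariate normal probabilities. *Ann. Math. Statist.* 27, 1075–1090.

Pukelsheim, F. and Rieder, S. (1992). Efficient rounding of approximate designs. *Biometrika* 79, 763–770.

Radloff, M. and Schwabe, R. (2019a). Locally $D$-optimal designs for a wider class of non-linear models on the $k$-dimensional ball. arXiv:1809.08121.

Radloff, M. and Schwabe, R. (2019b). Locally $D$-optimal designs for non-linear models on the $k$-dimensional ball. arXiv:1806.00275.

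Radloff, M. and Schwabe, R. (2023). $D$-optimal and nearly $D$-optimal exact designs for binary response on the ball. arXiv:2301.02859.

Salaevskii, O. V. (1966). The problem of the distribution of observations in polynomial regression. *Proc. Steklov Inst. Math.* 79, 146–166.

Yang, M. and Stufken, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. *Ann. Statist.* 37, 518–541.
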